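\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\PS}{\texttt{PowerSGD}}
\newcommand{\PSP}{\texttt{PowerSGD+}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{From Steps to Trajectories: A Short Convergence Proof for PowerSGD+}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Chen and Yuan proved that the low-rank compression method \PS\ converges with linear speedup once its subspace is periodically reset by a singular value decomposition. In this paper, we give a shorter proof of their theorem. We measure whole trajectories in the norm that already appears in the conclusion. A time delay does not increase this norm, so the triangle inequality controls both the compression residual and the momentum. The resulting estimate holds for every learning rate and implies the original theorem with smaller constants. It also shows that the costs of compression and momentum add instead of multiplying, and that convergence does not require bounded gradients.
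\end{abstract}

\section{Introduction}
Training a model on $N$ nodes leads to problems of the following form, with a matrix variable $\bm X\in\R^{m\times n}$ ($m\ge n$):
\begin{equation}
\min_{\bm X}\ f(\bm X):=\frac1N\sum_{i=1}^N f_i(\bm X),
\qquad\text{where}\quad f_i(\bm X):=\E_{\xi^{(i)}\sim\mathcal D_i}[F(\bm X;\xi^{(i)})].
\end{equation}
Node $i$ samples only from $\mathcal D_i$, so every step of stochastic gradient descent (SGD) requires communication. Its cost can be lowered by quantizing the gradients \cite{seide,qsgd}, by sparsifying them \cite{scj}, or by projecting them onto a subspace of small dimension $r$.

\PS\ \cite{vogels} takes the last route and updates the subspace by one power iteration per step. Xie, Chen and Yuan \cite{xie} showed that it can fail to converge. They proposed \PSP, which recomputes the subspace by a singular value decomposition (SVD) every $\tau$ steps. In the notation of Section~\ref{sec:prelim}, their main theorem \cite[Theorem 2]{xie} states that, with momentum $\mu$ and a suitable learning rate,
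\begin{equation}\label{eq:original}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bm X_t)\|_F^2
\le\sqrt{\frac{32L\sigma^2\Delta F}{NT}}+\frac{8L\Delta F}{T}
+\frac{6\sqrt[3]{274}\,(L\tau G\Delta F)^{2/3}}{T^{2/3}\delta^{2/3}(1-\mu)^{2/3}}.
\end{equation}
The technical core of their proof is a pair of second-moment bounds, for the residual and for the momentum, that hold at every time step.

\medskip
\noindent\textbf{Contribution.} We prove \eqref{eq:original} under the same assumptions without either of these bounds. The left side of \eqref{eq:original} is the squared norm of a sequence, and we carry out the analysis in that norm. The residual sequence is dominated by a contracted, delayed copy of itself plus $\tau$ delayed copies of the gradient sequence. Taking norms removes the delays and leaves one linear inequality in one unknown. The same step handles momentum. The complete proof is in Appendix~\ref{app:conv} and uses no lemma from \cite{xie} or from the error-feedback literature.

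\section{Preliminary}\label{sec:prelim}
\textbf{Error Feedback.} Error feedback \cite{seide} stores what the compressor discards and adds it to the next gradient. Its analyses \cite{scj,karimireddy} follow a virtual iterate that takes uncompressed steps, an idea that comes from perturbed iterate analysis \cite{mania}. A similar change of variable removes momentum \cite{ghadimi}, and Zheng, Huang and Kwok \cite{zheng} combine the two. We keep this device, and our virtual iterate $\bm Z_t$ is the one in \cite{xie}. What we replace is the method of bounding its distance from $\bm X_t$.

\medskip
\noindent\textbf{Low-rank Compressor.} Fix $1\le r\le n$ and put $\delta=r/n$. If $\bm P\in\R^{m\times r}$ has orthonormal columns, then $\bm I-\bm P\bm P^\top$ is an orthogonal projection and does not increase the Frobenius norm. If these columns are the leading left singular vectors of $\bm W\in\R^{m\times n}$, the projection removes the $r$ largest of the $n$ singular values of $\bm W$. In that case
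\begin{equation}\label{eq:svd}
\|(\bm I-\bm P\bm P^\top)\bm W\|_F\le\sqrt{1-\delta}\,\|\bm W\|_F\le(1-\delta/2)\|\bm W\|_F .
\end{equation}

\noindent\textbf{Trajectory Norm.} We fix the horizon $T\ge1$ throughout.
\begin{definition}[Trajectory norm]
For a sequence $\bm a=(\bm a_t)$ of random matrices or scalars, let
\[
\|\bm a\|_T=\Big(\frac1T\sum_{t=0}^{T-1}\E\|\bm a_t\|_F^2\Big)^{1/2}.
\]
\end{definition}
\noindent This is an $L^2$ norm, so it satisfies the triangle and Cauchy--Schwarz inequalities. If $\bm a_t=0$ for $t<0$, a delay only drops terms from the sum:
\begin{equation}\label{eq:delay}
\|(\bm a_{t-k})_t\|_T\le\|\bm a\|_T\qquad(k\ge0).
\end{equation}

\noindent\textbf{Assumptions.} We use the assumptions of \cite{xie}. As in that analysis, samples are independent across nodes and iterations.

\begin{assumption}[Smoothness and lower boundedness]\label{as:smooth}
$\nabla f$ is $L$-Lipschitz with $L>0$, and $\Delta F:=f(\bm X_0)-\inf f$ is finite.
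\end{assumption}
\begin{assumption}[Stochastic gradient]\label{as:noise}
For all $i$ and $\bm X$, we have $\E\nabla F(\bm X;\xi^{(i)})=\nabla f_i(\bm X)$ and $\E\|\nabla F(\bm X;\xi^{(i)})-\nabla f_i(\bm X)\|_F^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Uniform gradient bound]\label{as:bound}
$\|\nabla f(\bm X)\|_F\le\omega$ for all $\bm X$. We write $G^2=\sigma^2+\omega^2$.
\end{assumption}

\noindent\textbf{QR decomposition.} $\mathrm{QR}(\bm A)$ denotes the factor with orthonormal columns in a thin QR decomposition of $\bm A$. When $\bm A$ is rank deficient, the convergence results allow any choice of this factor.

\section{PowerSGD and its non-convergence}
The method has a learning rate $\eta$ and a momentum parameter $0\le\mu<1$. It starts from $\bm X_0$, a matrix $\bm Q_{-1}\in\R^{n\times r}$, and $\bm e_0^{(i)}=\bm m_{-1}=0$. We write $\bm g_t,\bm e_t,\bm\Delta_t,\widehat{\bm\Delta}_t$ for the averages over $i$ of the corresponding local quantities. With momentum SGD (MSGD) as the base optimizer, step $t\ge0$ is
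\begin{subequations}\label{eq:alg}
\begin{align}
\bm g_t^{(i)}&=\nabla F(\bm X_t;\xi_t^{(i)}), & \bm\Delta_t^{(i)}&=\bm g_t^{(i)}+\bm e_t^{(i)},\\
\tilde{\bm P}_t&=\mathrm{QR}(\bm\Delta_t\bm Q_{t-1}), & \bm Q_t&=\bm\Delta_t^\top\tilde{\bm P}_t,\label{eq:power}\\
\widehat{\bm\Delta}_t^{(i)}&=\tilde{\bm P}_t\tilde{\bm P}_t^\top\bm\Delta_t^{(i)}, & \bm e_{t+1}^{(i)}&=\bm\Delta_t^{(i)}-\widehat{\bm\Delta}_t^{(i)},\\
\bm m_t&=\mu\bm m_{t-1}+\widehat{\bm\Delta}_t, & \bm X_{t+1}&=\bm X_t-\eta\bm m_t.
\end{align}
\end{subequations}

\noindent\textbf{Non-convergence of PowerSGD.} The power step \eqref{eq:power} can stay forever in a subspace that carries only noise \cite[Theorem 1]{xie}. To explain why a safeguard is needed, we record a diagonal version of that example. It is not used in the convergence proof.

For this statement we adopt the Householder convention $\mathrm{QR}(0)=(1,0)^\top$. A \emph{base optimizer} is any rule that leaves an entry of $\bm X$ fixed as long as that entry has been zero in every $\widehat{\bm\Delta}_t$ received. SGD, MSGD and Adam are examples.

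\begin{theorem}[Non-convergence of \PS, after \cite{xie}]\label{thm:non}
For $m=n=2$ and $r=1$, there is a problem satisfying Assumptions~\ref{as:smooth}--\ref{as:bound} on which, for all $\bm X_0$, $\bm Q_{-1}$, learning rate schedules and base optimizers (see proof in Appendix~\ref{app:non}),
\[
\E\|\nabla f(\bm X_t)\|_F^2\ge2^{-N}\|\nabla f(\bm X_0)\|_F^2>0\qquad\text{for all }t\ge0.
\]
\end{theorem}

\section{Convergence under the safeguard}
\textbf{The PowerSGD+ algorithm.} Fix an integer $\tau\ge1$. \PSP\ is the recursion \eqref{eq:alg} with one change: when $\tau\mid t$, the columns of $\tilde{\bm P}_t$ are the $r$ leading left singular vectors of $\bm\Delta_t$.

\medskip
\noindent\textbf{Convergence guarantees.} Compression and momentum both postpone the effect of a gradient on the iterate. They enter our bound through the single number
\begin{equation}
\kappa=\frac{2\tau}{\delta}+\frac1{1-\mu}.
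\end{equation}

\begin{theorem}[Convergence of \PSP]\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:bound}, \PSP\ with MSGD and the learning rate given in \eqref{eq:step} satisfies (see proof in Appendix~\ref{app:conv})
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bm X_t)\|_F^2
\le\sqrt{\frac{8L\sigma^2\Delta F}{NT}}+2\Big(\frac{2L\kappa G\Delta F}{T}\Big)^{2/3}.
\]
In particular, \eqref{eq:original} holds.
\end{theorem}

\begin{remark}
The sum $\kappa$ takes the place of the product $\frac{\tau}{\delta}\cdot\frac1{1-\mu}$ in \eqref{eq:original}. Assumption~\ref{as:bound} is used only when the learning rate is chosen. Corollary~\ref{cor:unbounded} obtains the rate $\mathcal O(1/\sqrt{NT})$ without it, and Remark~\ref{rem:random} covers safeguards other than the SVD.
\end{remark}

\noindent\textbf{Connections with other analyses.} The closest work is \cite{xie}, which contains the only earlier proof of \eqref{eq:original} that we know. Table~\ref{tab:compare} lists the steps of that proof which we remove. Bounds on a residual that contracts only at synchronization times also appear in Qsparse-local-SGD \cite{basu}, whereas GreedyLore \cite{greedy} is designed to contract at every step. Moayedikia \cite{moayedikia} uses an unsquared residual recursion for a different algorithm, which compresses the momentum and damps the feedback.

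Three further ideas that we use are not ours. Bounding a feedback loop through norms of entire signals is the small-gain method \cite{zames}, applied to distributed optimization in \cite{nedic}. Comparing summed residuals with summed gradients is how Stich and Karimireddy \cite{sk} avoid a gradient bound for ordinary error feedback. The fact that a shared linear compressor reduces $N$ nodes to one is discussed in \cite{stich} and also used in \cite{xie}.

\begin{table}[ht]
\centering\small
\caption{\small Comparison of the two proofs of \eqref{eq:original}.}
\label{tab:compare}
\begin{tabular}{lp{7cm}p{4.8cm}}
\toprule
\textbf{Step} & \textbf{Proof in \cite{xie}} & \textbf{This paper}\\
\midrule
Residual & Young's inequality with a free parameter, unrolling within a period, a geometric series over periods, a separate bound for incomplete periods, and tuning of the parameter & Take norms in \eqref{eq:window}\\[3pt]
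Momentum & A bound on the compressed update, then unrolling and weighted Cauchy--Schwarz & Take norms in \eqref{eq:average}\\[3pt]
Descent & Requires $\eta\le(1-\mu)/(2L)$ & Holds for all $\eta>0$\\[3pt]
Learning rate & Balances three terms & Balances two terms\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The convergence of \PSP\ rests on two facts: the algorithm never discards any part of a gradient, and every window of $\tau$ steps contracts the residual. In the trajectory norm these facts give two linear inequalities. Together with the usual descent step, they prove the theorem of \cite{xie} in a stronger form.

\begin{thebibliography}{99}\small
\bibitem{seide} F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In \emph{Interspeech}, 2014.
\bibitem{qsgd} D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. In \emph{NeurIPS}, 2017.
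\bibitem{scj} S. U. Stich, J.-B. Cordonnier, and M. Jaggi. Sparsified SGD with memory. In \emph{NeurIPS}, 2018.
\bibitem{vogels} T. Vogels, S. P. Karimireddy, and M. Jaggi. PowerSGD: Practical low-rank gradient compression for distributed optimization. In \emph{NeurIPS}, 2019.
\bibitem{xie} S. Xie, C. Chen, and K. Yuan. From PowerSGD to PowerSGD+: Low-rank gradient compression for distributed optimization with convergence guarantees. arXiv:2509.11254, 2025.
\bibitem{karimireddy} S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In \emph{ICML}, 2019.
\bibitem{mania} H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27(4), 2017.
\bibitem{ghadimi} E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. In \emph{European Control Conference}, 2015.
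\bibitem{zheng} S. Zheng, Z. Huang, and J. T. Kwok. Communication-efficient distributed blockwise momentum SGD with error-feedback. In \emph{NeurIPS}, 2019.
\bibitem{basu} D. Basu, D. Data, C. Karakus, and S. Diggavi. Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations. arXiv:1906.02367, 2019.
\bibitem{greedy} C. Chen, Y. He, P. Li, W. Jia, and K. Yuan. Greedy low-rank gradient compression for distributed learning with convergence guarantees. arXiv:2507.08784, 2025.
\bibitem{moayedikia} A. Moayedikia. Dimension-free buffer bounds for compressed-momentum error feedback. arXiv:2611.25463, 2026.
\bibitem{zames} G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. \emph{IEEE Transactions on Automatic Control}, 11(2), 1966.
\bibitem{nedic} A. Nedi\'c, A. Olshevsky, and W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM Journal on Optimization}, 27(4), 2017.
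\bibitem{sk} S. U. Stich and S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.
\bibitem{stich} S. U. Stich. On communication compression for distributed optimization on heterogeneous data. arXiv:2009.02388, 2020.
\end{thebibliography}

\appendix
\section{Non-convergence of PowerSGD}\label{app:non}
\begin{proof}[Proof of Theorem~\ref{thm:non}]
On each node let $\xi=(\zeta,\beta)$, with $\zeta$ standard normal and $\beta$ independent and uniform on $\{0,1\}$. Set $F(\bm X;\xi)=\zeta x_{11}+2\beta\arctan x_{22}$. Then $f(\bm X)=\arctan x_{22}$ has no stationary point, every stochastic gradient is diagonal, and the assumptions hold with $L=\omega=1$ and $\sigma^2=2$.

Let $\bm u=(1,0)^\top$. With probability $2^{-N}$, all nodes draw $\beta=0$ at time $0$. On this event $\bm\Delta_0$ is diagonal with zero second row, so $\tilde{\bm P}_0=\pm\bm u$. Suppose that $\bm\Delta_t$ is diagonal and $\tilde{\bm P}_t=\pm\bm u$. Then $\bm Q_t\in\R\bm u$, and $\bm\Delta_{t+1}=(\bm I-\bm u\bm u^\top)\bm\Delta_t+\bm g_{t+1}$ is diagonal, so $\tilde{\bm P}_{t+1}=\pm\bm u$. By induction, every $\widehat{\bm\Delta}_t$ has zero second row. Hence, on this event, $x_{22}$ never moves and $\nabla f(\bm X_t)=\nabla f(\bm X_0)$ for all $t$.
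\end{proof}

\noindent If the first entry of $\bm Q_{-1}$ is nonzero, then on this event every input of $\mathrm{QR}$ is almost surely nonzero, and the convention for $\mathrm{QR}(0)$ plays no role.

\section{Convergence of PowerSGD+}\label{app:conv}
\textbf{Notations.} Assumptions~\ref{as:smooth} and~\ref{as:noise} are in force. Put
\[
\gamma=\frac{\eta}{1-\mu},\qquad \bm h_t=\nabla f(\bm X_t),\qquad \bm d_t=\bm e_t+\mu\bm m_{t-1},
\]
and set $\bm g_t=\bm e_t=\bm d_t=0$ for $t<0$. All nodes apply the same projection, so averaging \eqref{eq:alg} gives $\bm e_{t+1}=(\bm I-\tilde{\bm P}_t\tilde{\bm P}_t^\top)(\bm e_t+\bm g_t)$. The momentum update and \eqref{eq:svd} then yield
\begin{align}
\bm d_t+\bm g_t&=\bm m_t+\bm e_{t+1}\qquad(t\ge-1),\label{eq:conserve}\\
\|\bm e_{t+1}\|_F&\le\rho_t\big(\|\bm e_t\|_F+\|\bm g_t\|_F\big)\qquad(t\in\mathbb Z),\label{eq:contract}
\end{align}
where $\rho_t=1-\delta/2$ if $\tau\mid t$ and $\rho_t=1$ otherwise. (For negative $t$, both sides are zero.) Given the past, $\bm g_t$ has mean $\bm h_t$ and variance at most $\sigma^2/N$. Therefore
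\begin{equation}\label{eq:variance}
\|\bm h\|_T^2\le\|\bm g\|_T^2\le\|\bm h\|_T^2+\sigma^2/N.
\end{equation}
Since $\nabla f$ grows at most linearly, each step of \eqref{eq:alg} preserves square integrability. All norms and expectations below are thus finite.

\begin{lemma}\label{lem:lag}
$\|\bm d\|_T\le(\kappa-1)\|\bm g\|_T$.
\end{lemma}
\begin{proof}
One of the integers $t-\tau,\dots,t-1$ is a multiple of $\tau$. Applying \eqref{eq:contract} at these times gives
\begin{equation}\label{eq:window}
\|\bm e_t\|_F\le(1-\delta/2)\|\bm e_{t-\tau}\|_F+\|\bm g_{t-1}\|_F+\dots+\|\bm g_{t-\tau}\|_F .
\end{equation}
Next, $\bm d_t=\mu(\bm m_{t-1}+\bm e_t)+(1-\mu)\bm e_t$ for $t\ge0$, so \eqref{eq:conserve} gives
\begin{equation}\label{eq:average}
\bm d_t=\mu(\bm d_{t-1}+\bm g_{t-1})+(1-\mu)\bm e_t .
\end{equation}
Take trajectory norms in \eqref{eq:window} and \eqref{eq:average}, and remove the delays by \eqref{eq:delay}:
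\[
\|\bm e\|_T\le(1-\delta/2)\|\bm e\|_T+\tau\|\bm g\|_T,
\qquad
\|\bm d\|_T\le\mu\|\bm d\|_T+\mu\|\bm g\|_T+(1-\mu)\|\bm e\|_T .
\]
Hence $\|\bm e\|_T\le\frac{2\tau}{\delta}\|\bm g\|_T$ and $\|\bm d\|_T\le\frac{\mu}{1-\mu}\|\bm g\|_T+\|\bm e\|_T\le(\kappa-1)\|\bm g\|_T$.
\end{proof}

\begin{theorem}[Bound for every learning rate]\label{thm:any}
Under Assumptions~\ref{as:smooth} and~\ref{as:noise}, for every $\eta>0$,
\begin{equation}\label{eq:master}
\|\bm h\|_T^2\le\frac{2\Delta F}{\gamma T}+\frac{L\gamma\sigma^2}{N}+\big(L\gamma\kappa\|\bm g\|_T\big)^2 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\bm Z_t=\bm X_t-\gamma\bm d_t$, so that $\bm Z_0=\bm X_0$. By \eqref{eq:conserve}, $\bm d_{t+1}-\bm d_t=\bm g_t-(1-\mu)\bm m_t$, and hence $\bm Z_{t+1}=\bm Z_t-\gamma\bm g_t$. The point $\bm Z_t$ is determined before the samples of step $t$ are drawn, and $\|\nabla f(\bm Z_t)-\bm h_t\|_F\le L\gamma\|\bm d_t\|_F$. Smoothness therefore gives
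\begin{align*}
\E f(\bm Z_{t+1})-\E f(\bm Z_t)
&\le-\gamma\,\E\langle\nabla f(\bm Z_t),\bm h_t\rangle+\tfrac{L\gamma^2}{2}\E\|\bm g_t\|_F^2\\
&\le-\gamma\,\E\|\bm h_t\|_F^2+L\gamma^2\,\E\big[\|\bm d_t\|_F\|\bm h_t\|_F\big]+\tfrac{L\gamma^2}{2}\E\|\bm g_t\|_F^2 .
\end{align*}
Sum over $0\le t<T$, divide by $\gamma T$, and apply the Cauchy--Schwarz inequality:
\[
\|\bm h\|_T^2\le\frac{\Delta F}{\gamma T}+L\gamma\|\bm d\|_T\|\bm h\|_T+\frac{L\gamma}{2}\|\bm g\|_T^2
\le\frac{\Delta F}{\gamma T}+\frac{L\gamma\sigma^2}{2N}+L\gamma\kappa\|\bm g\|_T\|\bm h\|_T .
\]
The second inequality uses Lemma~\ref{lem:lag} and the bound $\|\bm g\|_T^2\le\|\bm g\|_T\|\bm h\|_T+\sigma^2/N$, which follows from \eqref{eq:variance}. The last term is at most $\frac12\|\bm h\|_T^2+\frac12(L\gamma\kappa\|\bm g\|_T)^2$, and rearranging gives \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
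By \eqref{eq:variance} and Assumption~\ref{as:bound}, $\|\bm g\|_T\le G$. So \eqref{eq:master} gives $\|\bm h\|_T^2\le a/\gamma+b\gamma+c^2\gamma^2$, where $a=2\Delta F/T$, $b=L\sigma^2/N$ and $c=L\kappa G$. Choose
\begin{equation}\label{eq:step}
\eta=(1-\mu)\gamma,\qquad \frac1\gamma=\sqrt{b/a}+\sqrt[3]{c^2/a}.
\end{equation}
(If $\Delta F=0$, take $\eta=0$, which gives $\bm h_t=0$ for all $t$. Otherwise $f$ is not constant and $a,c>0$.) Then $a/\gamma=\sqrt{ab}+(ac)^{2/3}$, while $b\gamma\le\sqrt{ab}$ and $c^2\gamma^2\le(ac)^{2/3}$. Thus
\[
\|\bm h\|_T^2\le2\sqrt{ab}+2(ac)^{2/3},
\]
which is the stated bound. It implies \eqref{eq:original}, because $\kappa\le\frac{3\tau}{\delta(1-\mu)}$ and $2\cdot6^{2/3}<6\sqrt[3]{274}$.
\end{proof}

\noindent This completes the proof of the main theorem. The remaining statements are by-products.

\begin{corollary}[Convergence without a gradient bound]\label{cor:unbounded}
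Under Assumptions~\ref{as:smooth} and~\ref{as:noise} alone, a suitable learning rate gives
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bm X_t)\|_F^2
\le\frac43\left[\sqrt{\frac{8L\sigma^2\Delta F}{NT}}+\frac{4L\kappa\Delta F}{T}
+2\Big(\frac{2L\kappa\sigma\Delta F}{\sqrt N\,T}\Big)^{2/3}\right].
\]
\end{corollary}
\begin{proof}
Use $c=L\kappa\sigma/\sqrt N$ in \eqref{eq:step}, and add $2L\kappa$ to $1/\gamma$. Then $L\gamma\kappa\le\frac12$, so by \eqref{eq:variance} the last term of \eqref{eq:master} is at most $\frac14\|\bm h\|_T^2+c^2\gamma^2$. As before, $\frac34\|\bm h\|_T^2\le a/\gamma+b\gamma+c^2\gamma^2\le2\sqrt{ab}+2L\kappa a+2(ac)^{2/3}$.
\end{proof}

\begin{remark}[The original learning rate]
Under Assumption~\ref{as:bound}, the right side of \eqref{eq:master} is at most
\[
\frac{2(1-\mu)\Delta F}{\eta T}+\frac{L\eta\sigma^2}{(1-\mu)N}+\frac{9L^2\eta^2\tau^2G^2}{(1-\mu)^4\delta^2}.
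\]
This is the fixed-learning-rate bound of \cite[Appendix B]{xie}, with its constants $4,2,548$ lowered to $2,1,9$. In particular, the proof also covers the learning rate chosen there.
\end{remark}

\begin{remark}[Other safeguards]\label{rem:random}
Suppose that for $\tau\mid t$ the averaged message is $\widehat{\bm\Delta}_t=\mathcal C(\bm\Delta_t)$, where $\mathcal C$ may use fresh randomness and satisfies $\E_{\mathcal C}\|\mathcal C(\bm W)-\bm W\|_F^2\le(1-\delta)\|\bm W\|_F^2$ for all $\bm W$. Then \eqref{eq:conserve} is unchanged, and \eqref{eq:contract} and \eqref{eq:window} hold with $(\E\|\cdot\|_F^2)^{1/2}$ in place of $\|\cdot\|_F$. Taking trajectory norms gives the same inequalities as before. Theorem~\ref{thm:main} therefore extends to these variants, which are considered in \cite[Remark 2]{xie}.
\end{remark}

\end{document}
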